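# How many iterations does the row-column alternating cross algorithm need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The row-column alternating algorithm, on which the TT-cross method is modelled, searches for an $r\times r$ submatrix of large volume by applying the *maxvol* procedure to columns and rows in turn. We study its worst-case number of iterations for real matrices in exact arithmetic. If *maxvol* returns exactly dominant submatrices, the algorithm can be forced to visit $(n/7r)^r$ column sets of an $n\times n$ matrix, $n\ge5(r+1)$, before it finds a useful approximation. If *maxvol* has tolerance $1+\delta$, $0<\delta\le1/4$, and starts from the current submatrix, then on a matrix of rank $\rho$ the index sets stop changing after $O(r\rho\,\delta^{-1}\ln 2r)$ iterations. This bound does not depend on the size of the matrix, its entries, or the $r$ independent starting columns. For $\rho\ge3r+\mathrm{const}$ we give examples with $\Omega(r\rho\,\delta^{-1})$ iterations, so the bound is sharp up to the factor $\ln 2r$.

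*AMS classification:* 15A18, 65F30, 68Q25

*Keywords:* Cross approximation; Maximal volume; Rook pivoting; Tensor trains; Lower bounds

## 1. Introduction

A large matrix that is close to one of rank $r$ can be approximated from $r$ of its rows and columns,
$$A\approx A(:,J)\,A(I,J)^{-1}A(I,:).\tag{1}$$
The accuracy is quasi-optimal when $A(I,J)$ has maximal *volume*, i.e. determinant in modulus [7]. Such a submatrix is expensive to find, and a common substitute comes from the alternating algorithm of [15]. One fixes the columns and improves the rows by the *maxvol* procedure [6], then fixes the rows and improves the columns, and so on.

Oseledets and Tyrtyshnikov [10, Section 3.2] built the TT-cross method on this iteration. They report that a few iterations are enough in practice and ask for a theoretical analysis. The question of this paper is how many iterations can be needed.

For $r=1$ the algorithm is the pivot search of rook pivoting. It is short on average and can pass through all $n$ columns in the worst case [4,12]. For general $r$, the number of exchanges inside *one* tall matrix has been estimated in [6,8,11]. The basic argument compares the initial volume with the maximal one. For the alternating algorithm it gives no uniform bound, since the starting columns may be arbitrarily poor. Alternating variants are considered in [1,9,11], and the accuracy of tensor crosses in [13]. We know of no earlier superpolynomial lower bound on the number of alternations, and of no polynomial upper bound that is independent of the entries.

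We prove both, and the tolerance of *maxvol* decides which applies.

* With exact dominance, or a tolerance exponentially close to it, the algorithm can visit $(n/7r)^r$ of the $\binom nr\le(en/r)^r$ column sets (Theorem 3.1 and Corollary 3.1). Every choice on the way is forced, and the stopping test of [10] is not met for any threshold up to $1/(2\sqrt r)$.
* With tolerance $1+\delta$, $\delta\le1/4$, and *maxvol* started from the current submatrix, the index sets become stationary after $O(r\rho\,\delta^{-1}\ln2r)$ iterations, where $\rho=\operatorname{rank}A$ (Corollary 4.1). The reason is that the singular values of the intersection matrix can move slowly only near $2\rho$ levels.
* For $\rho\ge3r+\mathrm{const}$ this estimate is sharp in $r$, $\rho$ and $\delta$ simultaneously, up to the factor $\ln2r$ (Corollary 5.1).

The first example encodes a counter in a function with pairwise interactions. This idea is known from threshold networks and local search [5,14], and here it is realized by the minors of a matrix. The last example uses a version of Assouad's embedding [2].

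Throughout, matrices are real and arithmetic is exact. We write $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$ for singular values, $\|B\|_{\max}$ for the largest entry in modulus, and $[P]$ for the indicator of a statement $P$. Submatrices are written in MATLAB notation. The letters $c,C$ and the symbol $O$ refer to positive absolute constants.

## 2. The alternating algorithm

Let $S$ be a matrix with $r$ linearly independent columns, and let $\tau\ge1$. A set $I$ of $r$ rows is *$\tau$-dominant* if $S(I,:)$ is nonsingular and
$$Z=S\,S(I,:)^{-1}\quad\text{satisfies}\quad\|Z\|_{\max}\le\tau .$$
Dominant sets of columns are defined by transposition. By Cramer's rule, replacing the $j$th selected row by row $i$ multiplies the volume by $|Z(i,j)|$. Hence a set of maximal volume is $1$-dominant. The *maxvol* procedure [6] repeatedly makes the exchange with the largest $|Z(i,j)|$, until $\|Z\|_{\max}\le\tau$.

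Dominance is unchanged when $S$ is multiplied on the right by a nonsingular matrix. We can therefore omit the QR factorizations from [10, Algorithm 2] and write it as follows.

**Algorithm 1.** Row-column alternation.

**Require:** a matrix $A$, a set $J_0$ of $r$ linearly independent columns, a tolerance $\tau\ge1$.

1. Set $A_0=0$. For $k=1,2,\dots$ perform steps 2–4.
2. Choose a $\tau$-dominant set $I_k$ of rows in the strip $A(:,J_{k-1})$.
3. Choose a $\tau$-dominant set $J_k$ of columns in the strip $A(I_k,:)$.
4. Let $A_k$ be the approximation (1) given by $I_k,J_k$.

In [10] the start is $J_0=\{1,\dots,r\}$, and the iterations stop when
$$\|A_k-A_{k-1}\|_F\le\eta\|A_k\|_F.\tag{2}$$

We call steps 2 and 3 *half-steps*, and denote by $B_t$ the intersection matrix after $t$ half-steps. The *gain* of half-step $t+1$ is $|\det B_{t+1}/\det B_t|$.

A half-step is *forced* if its strip has only one $\tau$-dominant set. Its result is then the same for every implementation. A run is *standard* if each half-step after the first is performed by *maxvol* started from the current submatrix. Such a half-step either has gain greater than $\tau$ or changes nothing, and in the latter case the run is stationary from then on.

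## 3. Exponentially many iterations

**Theorem 3.1.** *Let $r\ge1$, $p\ge2$ and $n\ge(r+1)(2p+1)$ be integers, and let $0<\zeta<1$. There exist an $n\times n$ matrix $A$ and an integer $T\ge2p^r$ such that every run from $J_0=\{1,\dots,r\}$ with $1\le\tau\le1+p^{-Cr}$ has the following properties.*

1. *The first $T-1$ iterations are forced, and $J_0,\dots,J_{T-1}$ are distinct.*
2. *For $\eta\le1/(2\sqrt r)$ the test (2) fails at all iterations $k<T$.*
3. *$\|A-A_k\|_F\ge(1-\zeta)\|A\|_F$ for $k<T$, whereas $\|A-A_T\|_F\le\zeta\|A\|_F$.*

We first construct a function on which alternating maximization is slow, and then turn it into a determinant.

### 3.1. A counter

Consider vectors $x,y\in\{0,\dots,2p\}^r$, with the convention $y_0=2p$. Define $x=F(y)$ by the first applicable rule:

* $x_g=0$, if $y_h$ is odd for some $h>g$;
* $x_g=y_g+1$, if $y_g$ is odd, or if $y_g<2p$ and $y_{g-1}=2p$;
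* $x_g=y_g$ otherwise.

**Lemma 3.1.** *When $F$ is iterated from $0$, the last coordinate first equals $2p$ after a finite number $T\ge2p^r$ of steps. In each of these steps some coordinate increases by one.*

**Proof.** Suppose that coordinates $1,\dots,g$ are zero and that all higher ones are even and less than $2p$. The higher coordinates stay fixed until coordinate $g$ has reached $2p$. We claim that this takes $T_g$ steps, each with a unit increase, where
$$T_1=2p,\qquad T_g=p\,(T_{g-1}+2).$$
For $g=1$ this is clear. For $g>1$, coordinate $g-1$ reaches $2p$ after $T_{g-1}$ steps, by induction. The next step makes coordinate $g$ odd. The step after it increases coordinate $g$ again and resets all lower coordinates to zero. This cycle is repeated $p$ times. Take $T=T_r$. □

Let $\pi(a)=[a\text{ is odd}]$ and $\beta_g=5(2p+3)^{g-1}$. Put $\psi(a,b)=b$ if $a\in\{b,b+1\}$, and $\psi(a,b)=-1$ otherwise. Define
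$$E(x,y)=\sum_{g=1}^r\Big(\beta_g\psi(x_g,y_g)+\pi(x_g)\big(2[y_{g-1}=2p]-1-2\pi(y_g)\big)-(2p+2)\beta_g[x_g\ne0]\sum_{h>g}\pi(y_h)\Big).$$
Collecting terms, we have
$$E(x,y)=\sum_{g,h=1}^rE_{gh}(x_g,y_h),\qquad |E_{gh}|\le W:=5(2p+3)^r,$$
with integer-valued $E_{gh}$. For fixed $y$, the function $E$ is thus a sum of functions of the separate $x_g$, and the same holds with $x$ and $y$ exchanged.

**Lemma 3.2.** *For fixed $y$, the only maximizer of $E$ is $x=F(y)$. For fixed $x$, the only maximizer is $y=x$. In either case, at any other point a change of one coordinate increases $E$ by at least $1$.*

**Proof.** Fix $y$ and consider the $g$th summand. If some $y_h$ with $h>g$ is odd, the summand is at least $-\beta_g$ at $x_g=0$ and at most $1-2\beta_g$ elsewhere. So $x_g=0$ is the maximizer.

Otherwise the summand is negative outside $\{y_g,y_g+1\}$, and equals $\beta_gy_g\ge0$ at the even member of this pair. The odd member, when it is in range, gives a larger value if $y_g$ is even and $y_{g-1}=2p$, and a smaller value in all other cases. This is the rule $F$.

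Now fix $x$. The term $\beta_h\psi(x_h,y_h)$ is maximal at $y_h=x_h$, with a margin of at least $\beta_h$. The other terms containing $y_h$ vary in total by at most
$$4+(2p+2)\sum_{g<h}\beta_g=\beta_h-1 .$$
Hence $y_h=x_h$ is the maximizer. The last assertion follows from separability and integrality. □

### 3.2. From the counter to a matrix

**Proof of Theorem 3.1.** Put $m=2p+1$ and $\varepsilon=c/(r^3W^2)$ with a small $c$. The main block of $A$ has rows $(g,a)$ and columns $(h,b)$, where $1\le g,h\le r$ and $0\le a,b\le2p$. We call $g$ and $h$ *groups*. The entries are
$$A\big((g,a),(h,b)\big)=\begin{cases}1+\varepsilon^3E_{gg}(a,b),&g=h,\\ \varepsilon-\varepsilon^2E_{gh}(a,b),&g\ne h.\end{cases}$$
Append $m-1$ identical columns with the entry $(-1)^a/2$ in row $(g,a)$. Append one more column, whose only nonzero entry is a large number $H$ in row $(r,2p)$. Pad the matrix with zeros to size $n\times n$, and place the columns $(h,0)$ first.

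*Minors.* Vectors $x,y$ select one row and one column from each group. Write the resulting submatrix as the identity plus $X$, and expand its determinant as the sum of all principal minors of $X$.

The minors of order one give $\varepsilon^3\sum_gE_{gg}$. Those of order two give
$$-\binom r2\varepsilon^2+\varepsilon^3\sum_{g\ne h}E_{gh}+O(r^2W^2\varepsilon^4).$$
For order $k\ge3$ there are at most $r^k$ monomials, and each differs by at most $k\varepsilon^2W(2\varepsilon)^{k-1}$ from its value when all $E_{gh}$ vanish. These differences add up to $O(r^3W\varepsilon^4)$. For small $c$, the determinant therefore lies in $[1/2,2]$ and equals
$$d_0+\varepsilon^3\big(E(x,y)+\xi(x,y)\big),\qquad|\xi|\le1/4,\tag{3}$$
where $d_0$ does not depend on $x,y$.

*The run.* Let $\tau\le1+\varepsilon^3/5$. This covers the range in the theorem if $C$ is large enough. Consider a strip formed by one row from each group, not including row $(r,2p)$.

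A $\tau$-dominant column set must meet every group $h$. Otherwise, on expressing a column of group $h$ through the selected ones and looking at the row of group $h$, we would get
$$1-\varepsilon\le\tau\,(1/2+2r\varepsilon),$$
because at most one of the identical columns can be selected. This inequality is false. So the set has exactly one column in each group. The same argument applies to the rows of a strip formed by one column from each group.

By Lemma 3.2 and (3), any such set other than the maximizer of $E$ admits an exchange that multiplies the volume by at least $1+\varepsilon^3/4>\tau$. Hence these half-steps are forced. The sets $I_k$ for $k\le T$, and $J_k$ for $k<T$, correspond to $x^{(k)}=F^k(0)$. These vectors are distinct, since the orbit reaches a new vector at time $T$. This proves property 1.

*The stopping test.* For $1\le k<T$, row $(g,a)$ of $A_k$ equals row $(g,x^{(k)}_g)$ of $A$, up to $O(r\varepsilon)$ in each unpadded entry. So, up to an error of at most $m/100$ in the Frobenius norm, the rows of group $g$ in $A_k$ have ones in the columns of group $g$, the value $(-1)^{x_g^{(k)}}/2$ in the identical columns, and zeros elsewhere. Some coordinate changes parity at every iteration, by Lemma 3.1. Thus, for $2\le k<T$,
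$$\|A_k\|_F\le1.13\,m\sqrt r,\qquad\|A_k-A_{k-1}\|_F\ge\sqrt{m(m-1)}-m/50\ge0.87\,m .$$
Together with $A_0=0$ this proves property 2.

*The errors.* For $k<T$ the matrix $A_k$ does not depend on $H$, so its relative error tends to $1$ as $H\to\infty$. The set $I_T$ contains row $(r,2p)$, and for large $H$ every dominant $J_T$ contains the column with the entry $H$. Formula (1) reproduces this column exactly, and the other columns of $A_T$ do not depend on its scaling. Hence $\|A-A_T\|_F$ stays bounded as $H\to\infty$, which gives property 3. □

Taking the largest admissible $p$, we obtain the following.

**Corollary 3.1.** *For $\tau=1$ and $n\ge5(r+1)$, a forced run on an $n\times n$ matrix can visit at least $\max\{2^r,(n/7r)^r\}$ column sets. For fixed $r$, this is a positive fraction of all $\binom nr$ sets.*

## 4. An upper bound in terms of the rank

The gains in the counter are tiny. Could a better construction give exponentially many gains of a fixed size? The range of possible volumes is unbounded, so it does not exclude this. The next theorem does.

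**Theorem 4.1.** *Let $A$ have rank at most $\rho$, and let $\tau\ge1$ and $\gamma>1$. In a standard run, the number of half-steps with gain at least $\gamma$ does not exceed*
$$4r\rho+8r\rho\,\frac{\ln(2r\tau)}{\ln\gamma}.$$
*The same holds for a run that always selects a submatrix of maximal volume in the strip.*

Fix a finite part $B_1,\dots,B_T$ of the run, with $T\ge2$. Put $\kappa=r\tau$ and $s_i(t)=\sigma_i(B_t)$. By dominance, $B_t$ is the product of $B_{t+1}$ and an $r\times r$ matrix with entries bounded by $\tau$, so
$$s_i(t)\le\kappa\,s_i(t+1).\tag{4}$$

**Lemma 4.1.** *For any run there is a set of at most $2\rho$ positive numbers that meets each of the intervals*
$$\big[s_i(t),\,16\kappa^2s_i(t+1)\big],\qquad1\le i\le r,\quad1\le t<T .$$

**Proof.** We find $\rho$ numbers for odd $t$. Even $t$ is handled by transposition. A finite family of closed intervals without $\rho+1$ pairwise disjoint members can be met by $\rho$ points: repeatedly take the smallest right endpoint and discard the intervals containing it. So it suffices to bound the number of disjoint intervals.

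For odd $t$, the matrix $B=B_t=A(I,J)$ is dominant in $A(:,J)$, and $B'=B_{t+1}=A(I,J')$ is dominant in $A(I,:)$. Put $s=s_i(t)$ and $s'=s_i(t+1)$. The span of the first $i$ left singular vectors of $B$ and the span of the last $r-i+1$ left singular vectors of $B'$ share a unit vector $y$. Let $x=B^{-1}y$. Then $\|x\|_2\le1/s$ and $\|y^\top B'\|_2\le s'$.

Extend $x$ and $y$ by zeros outside $J$ and $I$. Using the two dominance properties, we get
$$y^\top Ax=1,\qquad\|y\|_1\le\sqrt r,\qquad\|Ax\|_\infty\le\tau\sqrt r,$$
$$\|x\|_1\le\sqrt r/s,\qquad\|A^\top y\|_\infty\le\tau\sqrt r\,s'.$$

Now take $q$ disjoint intervals $[s_a,16\kappa^2s_a']$ in increasing order, with their vectors $x_a,y_a$. The matrix $G=(y_a^\top Ax_b)_{a,b=1}^q$ has rank at most $\rho$ and unit diagonal, and
$$|G(a,b)|\le\kappa\min\{1,\,s_a'/s_b\}.$$
By (4) and disjointness, $s_a\le\kappa s_a'<s_{a+1}/(16\kappa)$. Hence $|G(a,b)|\le(16\kappa)^{a-b}$ for $a<b$.

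Multiply $G(a,b)$ by $(4\kappa)^{b-a}$, which is a diagonal similarity. Each off-diagonal entry is then at most $4^{-|a-b|}$ in modulus. The resulting matrix is strictly diagonally dominant, so $q=\operatorname{rank}G\le\rho$. □

A large increase of a few singular values might conceal a decrease of all the others. The second lemma limits this effect.

**Lemma 4.2.** *For the runs of Theorem 4.1, every $1\le t<T$ and every $K\subset\{1,\dots,r\}$,*
$$\prod_{i\notin K}\frac{s_i(t+1)}{s_i(t)}\ge\kappa^{-|K|}.$$

**Proof.** By transposition we may assume that rows $I'$ are selected in a strip $S$. Then $B_{t+1}=YB_t$, where $Y=Z_0(I',:)$ and $Z_0=SB_t^{-1}$.

Run *maxvol* from $B_t$, and let $Z_h$ be its coefficient matrix after $h$ exchanges. Since $Z_{h-1}-Z_0$ has rank at most $h-1$,
$$\sigma_h(Y)\le\|Z_{h-1}(I',:)\|_2\le r\|Z_{h-1}\|_{\max}.$$
If the $h$th exchange takes place, it multiplies the volume by at least $\max\{1,\sigma_h(Y)/r\}$. If the procedure stops before it, then $\sigma_h(Y)\le\kappa$. Thus, for $j=|K|$,
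$$|\det Y|\ge\kappa^{-j}\sigma_1(Y)\cdots\sigma_j(Y).$$
This also holds when $I'$ has maximal volume, because its volume is at least the one reached by *maxvol*.

The Gel'fand–Naimark inequality [3, Theorem III.4.5] states that
$$\prod_{i\in K}\sigma_i(YB_t)\le\sigma_1(Y)\cdots\sigma_j(Y)\prod_{i\in K}\sigma_i(B_t).$$
Since $|\det Y|=\prod_is_i(t+1)/s_i(t)$, the lemma follows. □

**Proof of Theorem 4.1.** Let $\theta_1<\dots<\theta_q$, $q\le2\rho$, be the numbers from Lemma 4.1, and put $\theta_0=0$. By *gaps* we mean the interval $(\theta_q,\infty)$ and the nonempty intervals among
$$\big(\theta_{j-1},\ \theta_j/(16\kappa^2)\big),\qquad j=1,\dots,q .$$
Call a pair $(i,t)$ a *jump* if the segment between $s_i(t)$ and $s_i(t+1)$ meets a gap.

By Lemma 4.1, $s_i(t)>\theta_{j-1}$ implies $s_i(t+1)\ge\theta_j/(16\kappa^2)$. So once $s_i$ exceeds the lower end of a bounded gap, it is at or above the upper end at all later times. For a given $i$, each such gap causes at most two jumps, and both go upwards. The lowest gap can cause a jump only at $t=1$. The unbounded gap can cause one only at $t=T-1$, again upwards, because $s_i(t)\le\theta_q$ for $t<T$. Altogether there are at most $2qr\le4r\rho$ jumps.

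Let $\varphi(s)$ be the integral of $du/u$ over the part of $(0,s]$ outside the gaps, and put
$$\Phi(t)=\sum_{i=1}^r\varphi\big(s_i(t)\big),\qquad\text{so that}\qquad0\le\Phi(t)\le2r\rho\ln(16\kappa^2).$$
In a half-step without jumps, $\Phi$ increases by exactly the logarithm of the gain, which is nonnegative. In a half-step with $j$ jumps, the corresponding $j$ terms do not decrease. By Lemma 4.2, the sum of the other terms decreases by at most $j\ln\kappa$.

The logarithms of the gains of all half-steps without jumps therefore add up to at most
$$2r\rho\ln(16\kappa^2)+4r\rho\ln\kappa=8r\rho\ln(2\kappa).$$
There are at most $4r\rho$ other half-steps. Since $T$ was arbitrary, the theorem follows. □

Denote by $N(r,\rho,\tau)$ the largest number of iterations that change the column set in a standard run. The maximum is taken over matrices of all sizes with rank at most $\rho$, and the test (2) is not applied. Setting $\gamma=\tau$ gives the following.

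**Corollary 4.1.** *For $\tau>1$,*
$$N(r,\rho,\tau)\le12r\rho+8r\rho\,\frac{\ln2r}{\ln\tau}.$$

For an arbitrary run with non-decreasing volume, (4) can replace Lemma 4.2. A half-step with jumps then decreases $\Phi$ by at most $r\ln\kappa$, so Theorem 4.1 holds with one more factor $r$.

## 5. A lower bound for a fixed tolerance

One might expect the $r$ singular values to climb simultaneously, which would make the factor $r$ in Corollary 4.1 unnecessary. We show that they can be made to climb one after another. We begin with long runs for $r=1$.

### 5.1. Long rook paths in matrices of small rank

Call an $L\times L$ matrix $\Lambda$ with nonzero diagonal a *$\tau$-ladder of length $L$* if
$$|\Lambda(j,j)|>\tau|\Lambda(i,j)|\quad(i\ne j),\qquad|\Lambda(i,i+1)|>\tau|\Lambda(i,j)|\quad(i<L,\ j\ne i+1).$$
If $\Lambda$ and $\Lambda'$ are $\tau$-ladders, then so is
$$\begin{pmatrix}\Lambda&Me_Le_1^\top\\0&M^2\Lambda'\end{pmatrix}\tag{5}$$
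for large $M$. The lengths add, and the rank is at most $\operatorname{rank}\Lambda+\operatorname{rank}\Lambda'+1$.

To obtain long ladders of bounded rank we need an embedding of Assouad's type [2] with exactly equal steps. It follows from the usual midpoint displacement construction.

**Lemma 5.1.** *There is an absolute constant $D$ such that, for every $k$, there exist points $z(0),\dots,z(2^k)\in\mathbb R^D$ with*
$$\|z(t+1)-z(t)\|_2=1,\qquad\tfrac34|s-t|\le\|z(s)-z(t)\|_2^2\le2|s-t|.$$

**Proof.** Let $h_\alpha$ be the orthonormal Haar basis of the functions on $[0,2^k]$ that are constant between consecutive integers. Let $Q_\alpha$ be the support of $h_\alpha$. Order the basis by decreasing $|Q_\alpha|$, with the constant function first, and put
$$z(t)=\sum_\alpha u_\alpha\int_0^th_\alpha .$$
We choose the unit vectors $u_\alpha$ in this order. After the first one, we require $u_\alpha$ to be orthogonal to

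* the increment of $z$ over $Q_\alpha$, which depends only on earlier vectors;
* every earlier $u_\beta$ with $|Q_\beta|\le K^2|Q_\alpha|$ and $\operatorname{dist}(Q_\alpha,Q_\beta)\le K|Q_\alpha|$, where $K=10^5$.

The number of conditions is bounded by an absolute constant, so a fixed dimension $D$ suffices.

If the increment over a dyadic interval $Q_\alpha$ is $v$, the increments over its halves are $(v\pm\sqrt{|Q_\alpha|}\,u_\alpha)/2$. By the first condition and induction, the squared norm of the increment over each dyadic interval equals its length. This gives the unit steps.

Now let $d=t-s>0$. Then $z(t)-z(s)=\sum c_\alpha u_\alpha$, where $c_\alpha=\int_s^th_\alpha$ and $\sum c_\alpha^2=d$. For each support length $l$ at most two coefficients are nonzero, and they are at most $\min\{d,l\}/\sqrt l$ in modulus. The coefficients with $l\notin[d/K,Kd]$ therefore have absolute sum at most $14\sqrt{d/K}\le\sqrt d/20$. The remaining nonzero terms are pairwise orthogonal, by the second condition. Hence
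$$0.9\sqrt d\le\|z(t)-z(s)\|_2\le1.05\sqrt d.\qquad□$$

**Lemma 5.2.** *If $0<\delta<1/(10L)$, there is a $(1+\delta)$-ladder of length $L$ and rank at most $D+2$.*

**Proof.** Take $2^k\ge2L$. Give row $i$ the position $s=2i$ and column $j$ the position $t=2j-1$, and set
$$\Lambda(i,j)=1+\frac1{4L}\Big(\frac{s+t}4-\|z(s)-z(t)\|_2^2\Big).$$
Expanding the square shows that the rank is at most $D+2$. All entries lie in $[0,5/4]$.

Fix one of the two positions, and let the other exceed it by an odd integer $d$, possibly negative. Up to a constant, the bracket equals $-3/4$ for $d=1$, equals $-5/4$ for $d=-1$, and is at most $-|d|/2\le-3/2$ otherwise. So the entry with $d=1$ exceeds the others in its row or column by at least $1/(8L)>5\delta/4$. These are the ladder inequalities. □

### 5.2. Using one ladder $r$ times

**Lemma 5.3.** *Let $1\le\tau\le5/4$ and $\gamma\ge\tau$, and let $\Lambda$ be a $\gamma$-ladder of length $L$. There is a matrix of size $(L+3r-2)\times(L+2r-1)$ and rank at most $\operatorname{rank}\Lambda+2r$ on which a run begins with at least $rL$ forced iterations. Each of them changes the column set, and all their half-steps after the first have gain greater than $\gamma$.*

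**Proof.** Label the rows by
$$l_1,\dots,l_L,\qquad a_1,\dots,a_r,\qquad v_2,\dots,v_r,\qquad w_2,\dots,w_r .$$
We use the same letters for the corresponding coordinate vectors, and put $v_{r+1}=0$. For a large $M$, the columns are
$$\begin{aligned}
b_k&=w_k+\tfrac34v_k-\tfrac34a_{k-1},&&2\le k\le r,\\
c_j&=M^2\sum_i\Lambda(i,j)\,l_i+[j=1]\,M\sum_{k=2}^rv_k,&&1\le j\le L,\\
q_k&=M^{r+3}\big(a_k+\tfrac34v_{k+1}\big)+M^{r+3-k}\,l_L,&&1\le k\le r.
\end{aligned}$$
The rank bound is immediate. Informally, pivot $k$ waits at $(w_k,b_k)$, climbs the ladder, and settles at $(a_k,q_k)$. Its arrival releases pivot $k+1$. Define
$$\begin{aligned}
J(k,j)&=\{q_h\}_{h<k}\cup\{c_j\}\cup\{b_h\}_{h>k},&I(k,j)&=\{a_h\}_{h<k}\cup\{l_j\}\cup\{w_h\}_{h>k},\\
J(k,*)&=\{q_h\}_{h\le k}\cup\{b_h\}_{h>k},&I(k,*)&=\{a_h\}_{h\le k}\cup\{v_{k+1}\}\cup\{w_h\}_{h>k+1},
\end{aligned}$$
and start the run from $J(1,1)$.

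We examine each strip in the limit $M\to\infty$. Suppose that a strip $S$, after a nonsingular transformation of its $r$ columns, tends to a matrix $S_\infty$ of rank $r$. If $I$ is $\tau$-dominant for arbitrarily large $M$, then compactness gives $S_\infty=Z\,S_\infty(I,:)$ with $\|Z\|_{\max}\le\tau$. So $I$ is $\tau$-dominant in $S_\infty$, and it suffices to prove uniqueness in the limit. If the columns of $S_\infty$ split into groups with disjoint supports, dominance can be checked in each group separately. The same applies to row strips. There are four cases.

*Columns $J(k,j)$.* After scaling, their limits are $a_h+\frac34v_{h+1}$ for $h<k$, the $j$th column of $\Lambda$, and $b_h$ for $h>k$. The supports are disjoint and $4/3>\tau$. Thus $I(k,j)$ is forced.

*Rows $I(k,j)$.* After scaling, rows $a_h$ and $w_h$ tend to the coordinate vectors at columns $q_h$ and $b_h$. For $j<L$, row $l_j$ is proportional to the $j$th row of $\Lambda$, so $J(k,j+1)$ is forced. For $j=L$, subtract $M^{-h}$ times row $a_h$ from row $l_L$ for every $h<k$. After scaling, the result tends to the coordinate vector at $q_k$. So $J(k,*)$ is forced.

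*Columns $J(k,*)$, $k<r$.* Only the limits of $b_{k+1}$ and $q_k$ have overlapping supports. In the rows $w_{k+1},v_{k+1},a_k$ they form the block
$$\begin{pmatrix}1&0\\3/4&3/4\\-3/4&1\end{pmatrix}.$$
Its minors are $3/4$, $1$ and $21/16$, and any two of its row pairs differ by one exchange. Since $21/16>\tau$, only the last two rows are dominant. Thus $I(k,*)$ is forced.

*Rows $I(k,*)$, $k<r$.* Subtract $3/4$ of row $a_k$ from row $v_{k+1}$. The result has the entry $M$ at $c_1$, the entry $21/16$ at $b_{k+1}$, and zeros elsewhere. After scaling, it tends to the coordinate vector at $c_1$. Thus $J(k+1,1)$ is forced.

The run passes through $r(L+1)$ distinct column sets. In each limiting strip after the first, the previous submatrix is either singular or differs from the new one by a single move along the ladder. Hence all gains exceed $\gamma$ for large $M$. □

**Theorem 5.1.** *Let $D$ be the constant of Lemma 5.1.*

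1. *If $0<\delta\le1/4$ and $\rho\ge2r+D+3$, there is a matrix of rank at most $\rho$ on which a run with $\tau=1+\delta$ begins with at least $c\,r(\rho-2r)/\delta$ forced iterations, each changing the column set.*
2. *If $n>3r$ and $\gamma>1$, there is an $n\times n$ matrix on which a run with any $1\le\tau\le5/4$ begins with at least $r(n-3r)$ forced iterations, all their gains being greater than $\gamma$.*

**Proof.** There is a $(1+\delta)$-ladder of rank at most $D+2$ and length at least $1/(20\delta)$. For $\delta<1/10$ it is given by Lemma 5.2, and otherwise the $1\times1$ matrix $(1)$ will do. Join $\lfloor(\rho-2r)/(D+3)\rfloor$ copies by (5) and apply Lemma 5.3. This proves the first assertion.

For the second, join $n-3r+2$ copies of $(1)$ into a $\max\{\gamma,5/4\}$-ladder. Apply Lemma 5.3 with $\tau=5/4$ and pad with zero columns. A half-step that is forced for $\tau=5/4$ is forced for every smaller tolerance. □

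Together with Corollary 4.1 this gives the two-sided estimate.

**Corollary 5.1.** *For $0<\delta\le1/4$ and $\rho\ge3r+D+3$,*
$$c\,\frac{r\rho}{\delta}\ \le\ N(r,\rho,1+\delta)\ \le\ C\,\frac{r\rho\ln2r}{\delta}.$$

Unlike Theorem 3.1, these lower bounds count iterations until the index sets become stationary. The test (2) may interrupt such runs earlier.

## 6. Conclusions and future work

Monotonicity of the volume does not make the alternating algorithm fast. With exact dominance and fixed $r$, it may visit a positive fraction of all column sets, and for $n=5(r+1)$ it may need exponentially many iterations. A fixed tolerance, with *maxvol* started from the current submatrix, gives a polynomial bound that depends on the matrix only through its rank. For $\rho\ge3r+\mathrm{const}$ this bound can be improved by at most a factor of order $\ln2r$. We do not know whether that factor is needed.

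For $d=2$ the sweeps of the TT-cross method are the iterations studied here, so our lower bounds also limit any general guarantee for that method. The upper bound is proved only for matrices. For $d>2$ the index sets of neighboring unfoldings constrain one another, and a different argument would be required.

All our examples are worst-case constructions. Explaining the very short runs seen in practice will need assumptions on the matrix or on the starting columns. Lemma 4.1 holds for every run and may be a useful first step.
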